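# One Bit per Provider: Minimax Data Valuation under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A data provider may want to know what its record is worth before anyone else sees it. Wang, Yang & Ma (2026) showed how to estimate threshold-KNN Shapley values from one locally private report per provider. With $N$ providers, budget $\alpha$, radius $\tau$, and $s$ private features out of $d$, their normalized mean squared error is $(N\alpha^2\tau^{d+s})^{-2/(s+2)}$, which is optimal for their histogram reports. Under the same assumptions, we reduce this error to $(N\alpha^2\tau^{d+s})^{-1}$. Our protocol is non-interactive and, given public randomness, uses one private bit per provider. We prove a matching lower bound over all locally private protocols, including fully interactive ones. The bounds match for every validation-set size and, with longer reports, for budgets up to $s\log(1/\tau)+O(1)$. We also determine the minimax risk of valuing all providers simultaneously, which is larger by a factor of order $\log(e/\tau)$.

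## 1 Introduction

The price of a training record should reflect what it adds to the buyer's task. Shapley values formalize this idea (Ghorbani & Zou, 2019), and nearest-neighbor utilities make them computable (Jia et al., 2019; Wang et al., 2023). Because the value of one record depends on all the others, computing it appears to require collecting the very data that have not yet been sold.

Wang, Yang & Ma (2026) address this difficulty with PIVOTS, a protocol for threshold-KNN (TKNN) Shapley values under local differential privacy (LDP). Providers send noisy histogram cells, and estimated neighborhood counts are plugged into the Shapley formula. Balancing grid bias against noise gives the error exponent $2/(s+2)$, which deteriorates with every private feature. Their lower bound shows that no estimator does better with those reports, but it holds the mechanism and the grid fixed. This leaves a question: *Is the dimension-dependent exponent a cost of local privacy, or only of the reporting mechanism?*

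We show that it is a cost of the mechanism. In our protocol, BallSign, a provider represents its record by the indicator of the ball around it and reports the randomized sign of one Gaussian projection. The aggregated reports behave like the neighborhood-count function observed in white noise. This function is a convolution with a ball, so it has $(d+1)/2$ derivatives in $L^2$ even when the density has none. That is enough smoothness for a one-step correction to reach the parametric rate in every dimension.

Our contributions are as follows.

- We give a one-round protocol that improves the exponent $2/(s+2)$ to $1$, with no additional assumption (Section 3 and Theorem 4.1).
- We bound the largest error over all providers at the cost of one factor $\log(e/\tau)$ (Theorem 4.2).
- We prove that both bounds are optimal up to constants over all interactive protocols, including their dependence on the validation-set size (Theorem 4.3).

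The protocol uses known components: hemisphere randomization (Duchi et al., 2018), local hashing (Wang et al., 2017), and one-step estimation. Appendix D discusses these and other related work.

## 2 Preliminaries

### 2.1 Data valuation

Provider $k\in[N]$ holds $z_k=(x_k,y_k)\in[0,1]^d\times\{0,1\}$, and $D=(z_k)_{k\le N}$. The buyer holds an independent validation sample $(u_l,r_l)_{l\le M}$, drawn i.i.d. from $Q$. We write $|\cdot|$ for the Euclidean norm and fix $0<\tau\le1$.

The TKNN utility of a set of records at $(u,r)$ is the fraction with label $r$ among those within distance $\tau$ of $u$, or $1/2$ if there are none. Let $n=n_i(u)$ count the records $k\ne i$ with $|x_k-u|\le\tau$, and let $o=o_i(u)$ count those among them with $y_k\neq y_i$. The Shapley value of record $i$ is

$$
\phi_i(u,r)=(2y_i-1)(2r-1)\,\mathbf 1\{|u-x_i|\le\tau\}\,\frac{1/2+(H(n+1)-1)\,o/n}{n+1}. \tag{1}
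$$

Here $0/0=0$, and $H(x)=\sum_{j\ge1}\big(j^{-1}-(j+x)^{-1}\big)$ interpolates the harmonic numbers. This is the formula of Wang et al. (2023), as stated in equation (6) of Wang, Yang & Ma (2026), with the cases $r=y_i$ and $r\ne y_i$ combined. The last fraction in (1) lies in $[0,1/2]$. As in the latter paper, the target is the value within the realized pool,

$$
\Phi_i^\star=\int\phi_i\,dQ .
$$

### 2.2 Local differential privacy

Split $x=(x^{\rm priv},x^{\rm pub})$ into $s$ private and $d-s$ public coordinates. Labels are always private, so $s=d$ is full LDP and $s=0$ is label LDP. Let $\mathsf S$ consist of the validation sample and all public coordinates.

**Definition 2.1 ($\alpha$-private protocol).** A protocol produces a transcript $\mathsf W$, which includes any public randomness. It is $\alpha$-private if the following hold.

1. Given $(D,\mathsf S)$, the transcript has a density $\prod_{k}\varphi_k(\mathsf w,z_k,\mathsf S)$ with respect to a $\sigma$-finite measure depending only on $\mathsf S$.
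2. Changing one pair $(x_k^{\rm priv},y_k)$ changes the probability of any transcript event by a factor of at most $e^\alpha$.

The first condition says that the protocol is local. It holds for independent reports. It also holds for interactive protocols that revisit providers, with $\varphi_k$ collecting the conditional densities of provider $k$'s messages.

Provider $i$ may use any estimate $\widetilde\Phi_i$ computed from $(\mathsf W,\mathsf S,z_i)$ and independent randomness. We study the two risks

$$
\mathcal R_i=\mathbb E\big[(\widetilde\Phi_i-\Phi_i^\star)^2\mid z_i\big],\qquad
\mathcal R_{\max}=\mathbb E\max_{i\le N}(\widetilde\Phi_i-\Phi_i^\star)^2 .
$$

Throughout, $N\ge2$, $M\ge1$, and $\bar\alpha>0$ is a fixed constant. We set

$$
\mu=N\tau^d,\qquad m=M\tau^d,\qquad L=\log(e+\mu),\qquad \ell=\log(e/\tau),
$$

$$
\kappa=\frac{(e^\alpha-1)^2}{e^\alpha},\qquad
\frac1T=\frac1\mu+\frac1{N\kappa\tau^{d+s}},\qquad
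\varepsilon^2=\frac1T+\frac1m. \tag{2}
$$

## 3 Methodology of BallSign

Section 3.1 writes the value as a smooth function of an average of ball indicators. Section 3.2 estimates that average privately, and Section 3.3 turns the estimate into a valuation.

### 3.1 A ball-average representation

Divide all features by $\tau$, so that they lie in $\Omega=[0,1/\tau]^d$. Let $B(x)$ be the closed unit ball around $x$, with volume $\upsilon$, and let $\mathbf e_0,\mathbf e_1$ be the standard basis of $\mathbb R^2$. For $z=(x,y)$ define

$$
f_z(u)=\mathbf 1\{u\in B(x)\}\,\mathbf e_y,\qquad F^{-i}=\frac1\mu\sum_{k\ne i}f_{z_k}.
$$

For $f\in\mathbb R_+^2$ write $\Sigma f=f_0+f_1$ and

$$
g_y(f)=\frac{1/2+\big(H(\mu\,\Sigma f+1)-1\big)\,f_{1-y}/\Sigma f}{L\,(\Sigma f+1/\mu)}. \tag{3}
$$

The last fraction in (1) equals $(L/\mu)\,g_{y_i}(F^{-i}(u))$. Let $p_-$ be the density lower bound in Assumption 4.1 below. Put $a=p_-d^{-d/2}$ and define the closed convex set $\mathcal K=\{f\in\mathbb R^2_+:\Sigma f\ge a/4\}$.

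**Lemma 3.1.** *On $\mathcal K$, the functions $g_0,g_1$ and their first two derivatives are bounded by a constant depending only on $a$.*

### 3.2 Sign reports and private estimation

Let $\mathcal A$ be the set of cubes $j+[0,1)^d$, $j\in\mathbb Z^d$, that meet $\Omega$. Two cubes are *adjacent* if their closures intersect, so each cube is adjacent to itself. Let $A_k$ be the cube containing $x_k$.

For an integer $q\ge1$, divide each cube of $\mathcal A$ into $q^d$ equal cells. Let $V_q\subset L^2(\mathbb R^d;\mathbb R^2)$ consist of the functions that are polynomials of degree at most $d$ on each cell and vanish elsewhere. Let $\Pi_q$ be the orthogonal projection onto $V_q$. Set

$$
J=\lceil T^{1/(2d+2)}\rceil,\qquad K=J^2,\qquad
\Lambda=\lceil e^{\alpha-\bar\alpha}\rceil,\qquad
\theta=\frac{e^\alpha-1}{e^\alpha-1+2\Lambda}. \tag{4}
$$

Provider $k$ has an independent public seed consisting of a standard Gaussian vector $G_k\in V_K$ and a uniformly random function $h_k:\mathcal A\to[\Lambda]$. It computes $v_k=\upsilon^{-1/2}\Pi_Kf_{z_k}$, which has norm at most $1$, and privately draws $G_k'\sim N(0,1)$. Its report is

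$$
(\lambda_k,b_k)=
\begin{cases}
\Big(h_k(A_k),\ \operatorname{sign}\big(\langle G_k,v_k\rangle+\sqrt{1-\|v_k\|^2}\,G_k'\big)\Big)&\text{with probability }\theta,\\[2pt]
\text{a uniform element of }[\Lambda]\times\{\pm1\}&\text{otherwise.}
\end{cases} \tag{5}
$$

For $\alpha\le\bar\alpha$ we have $\Lambda=1$, and the report is one bit. If public randomness is unavailable, the provider can draw the seed itself and send it with the report.

**Proposition 3.2 (Privacy).** *The seeds and reports (5) form a non-interactive $\alpha$-private protocol.*

The buyer uses each report only on the cubes where it could carry signal. Set $\chi_k(A)=1$ if some $A'\in\mathcal A$ adjacent to $A$ satisfies $h_k(A')=\lambda_k$ and has $x_k^{\rm pub}$ in its projection onto the public coordinates. Otherwise set $\chi_k(A)=0$. We regard $\chi_k$ as a function that is constant on each cube.

Split $[N]$ in advance into two sets $I_1,I_2$ whose sizes $N_1,N_2$ are at least $N/3$. The buyer computes

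$$
\widehat F_j=\frac{\sqrt{\pi\upsilon/2}}{\theta N_j\tau^d}\sum_{k\in I_j}b_k\,\chi_k\,G_k,\qquad j=1,2. \tag{6}
$$

### 3.3 One-step valuation

Let $\operatorname{proj}$ be the Euclidean projection onto $\mathcal K$, and $\operatorname{clip}$ the projection onto the unit disc. Define

$$
\Psi_y(f,f')=g_y(\operatorname{proj}f)+\nabla g_y(\operatorname{proj}f)\cdot\operatorname{clip}(f'-\operatorname{proj}f),
\qquad
\widehat g_y(u)=\Psi_y\big(\Pi_J\widehat F_1(u),\widehat F_2(u)\big). \tag{7}
$$

The first half of the reports gives a coarse pilot estimate, and the second half removes its first-order error. Provider $i$ evaluates

$$
\widetilde\Phi_i=\frac{L}{\mu M}\sum_{l=1}^M(2y_i-1)(2r_l-1)\,\mathbf 1\{u_l\in B(x_i)\}\,\widehat g_{y_i}(u_l). \tag{8}
$$

> **Algorithm 1 (BallSign).**
> 1. Each provider $k$ sends $x_k^{\rm pub}$ and the report (5).
> 2. The buyer computes (6) and (7), then broadcasts $(u_l,r_l,\widehat g_0(u_l),\widehat g_1(u_l))_{l\le M}$.
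> 3. Each provider $i$ computes (8) from its retained record.

As in PIVOTS, the only distributional constant the algorithm needs is $p_-$. When $T\ge1$, the space $V_K$ has dimension $O(\tau^{-d}T^{d/(d+1)})=O(N)$. The estimate (8) stays with the provider, and publishing it is not covered by Proposition 3.2.

## 4 Theoretical Guarantees

We first state upper bounds for one provider and for all providers. We then give the matching lower bounds and compare the rates with those of PIVOTS.

### 4.1 General upper bounds

We use the same assumption as Wang, Yang & Ma (2026).

**Assumption 4.1.** The records are i.i.d. from $P$. In the original coordinates, the feature marginals of $P$ and $Q$ have densities on $[0,1]^d$ with $0<p_-\le p_X\le p_+$ and $q_X\le q_+$. We denote these classes by $\mathcal P$ and $\mathcal Q$.

No smoothness is assumed. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d,p_-,p_+,q_+,\bar\alpha$.

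**Theorem 4.1 (One provider).** *Under Assumption 4.1, for every $\alpha>0$, $0\le s\le d$, and every record $z_i$,*

$$
\mathcal R_i\lesssim\frac{L^2}{N^2}\min\left\{1,\ \frac1{N\kappa\tau^{d+s}}+\frac1{N\tau^d}+\frac1{M\tau^d}\right\}
=\frac{L^2}{N^2}\min\{1,\varepsilon^2\}. \tag{9}
$$

*The bound is attained by Algorithm 1 if $\varepsilon\le1$, and by the zero estimate otherwise.*

The factor $L/N$ is the scale of the values themselves. The three terms come from privacy noise, pool sampling, and validation sampling. There is no grid-bias term.

**Theorem 4.2 (All providers).** *Under Assumption 4.1, if $N\tau^d\ge C\ell$ for a sufficiently large $C$, then for every $\alpha>0$ and $0\le s\le d$,*

$$
\mathcal R_{\max}\lesssim\frac{L^2}{N^2}\min\{1,\ell\varepsilon^2\}. \tag{10}
$$

*The bound is attained by Algorithm 1 if $\ell\varepsilon^2\le1$, and by the zero estimate otherwise.*

For fixed $\tau$, controlling all $N$ errors at once therefore costs only a constant factor.

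### 4.2 Lower bounds and resulting rates

**Theorem 4.3 (Lower bounds over all protocols).** *There is a constant $C_1$ such that the following holds for $0<\alpha\le\bar\alpha+s\log(1/\tau)$. The infima range over all $\alpha$-private protocols and all estimators.*

*(a) If $N\tau^d\ge C_1$, then for every record $z_i$,*

$$
\inf\ \sup_{P\in\mathcal P,\,Q\in\mathcal Q}\mathcal R_i\gtrsim\frac{L^2}{N^2}\min\{1,\varepsilon^2\}.
$$

*(b) If $N\tau^d\ge C_1\ell$, then*

$$
\inf\ \sup_{P\in\mathcal P,\,Q\in\mathcal Q}\mathcal R_{\max}\gtrsim\frac{L^2}{N^2}\min\{1,\ell\varepsilon^2\}.
$$

In (a), the protocol may be designed for the particular record $z_i$ and may use the validation sample. Algorithm 1 matches the bound with reports that are designed for neither.

Wang, Yang & Ma (2026) consider $\alpha\le\bar\alpha$, where $\kappa\asymp\alpha^2$. In this range, for $N\tau^d\ge C_1$, our results give

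$$
\inf\sup\mathcal R_i\asymp\frac{L^2}{N^2}\min\left\{1,\ \frac1{N\alpha^2\tau^{d+s}}+\frac1{M\tau^d}\right\}. \tag{11}
$$

The table compares the two methods under the conditions of their Proposition 4.2, namely $M\gtrsim N$ and $N\alpha^2\tau^{d+s}\to\infty$.

| | PIVOTS | BallSign |
|---|---|---|
| $(N/L)^2\,\mathcal R_i$ | $(N\alpha^2\tau^{d+s})^{-2/(s+2)}$ | $(N\alpha^2\tau^{d+s})^{-1}$ |
| $\mathcal R_i$ for fixed $\alpha,\tau$ | $N^{-2-2/(s+2)}\log^2N$ | $N^{-3}\log^2N$ |
| Providers needed for RMS error $\delta L/N$ | $\alpha^{-2}\tau^{-d-s}\delta^{-(s+2)}$ | $\alpha^{-2}\tau^{-d-s}\delta^{-2}$ |
| Scope of the lower bound | fixed reports and grid | all protocols |

The rate is polynomially faster for every $s\ge1$. For $s=0$ the two rates agree, and Theorem 4.3 shows that this common rate cannot be improved by any protocol.

## 5 Conclusion and Discussion

TKNN-Shapley values can be estimated at the parametric rate from one private bit per provider, and interaction does not improve the rate. In (11), making one more feature private multiplies the privacy term by $1/\tau$ and leaves the exponent of $N$ unchanged.

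The results have three limitations. Our constants grow rapidly with $d$. The upper bound (9) remains valid when $N\tau^d<C_1$ or $\alpha>\bar\alpha+s\log(1/\tau)$, but we do not claim that it is sharp there. Finally, the comparison with PIVOTS is theoretical, and we have not tested at what pool size the faster rate becomes visible.

## A Protocol Details and Privacy Guarantees

The appendices use the rescaled coordinates of Section 3.1. Write $P(dx,r)=\tau^dp_r(x)\,dx$ and $Q(du,r)=\tau^dq_r(u)\,du$, with $p_r=q_r=0$ outside $\Omega$. Define

$$
F=(F_0,F_1),\qquad F_r=p_r*\mathbf 1_{B(0)},\qquad w=q_1-q_0 .
$$

Then $\mathbb Ef_{z_k}=\tau^dF$ and $|w|\le q_+$.

For a cube $A\in\mathcal A$, let $U=U_A$ be the union of the at most $3^d$ cubes of $\mathcal A$ adjacent to $A$. It contains $B(x)\cap\Omega$ for every $x\in A$. Write $\|\cdot\|_U$ for the $L^2(U)$ norm. Each $\Pi_q$ acts cube by cube, so it is a contraction in this norm.

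The probability bounds in Appendices A, B and C.1 hold both unconditionally and with one record fixed at an arbitrary value.

*Proof of Proposition 3.2.* The seeds are independent of the data, and the reports are independent given the seeds and the data. For any seed and record, each report has probability between $(1-\theta)/(2\Lambda)$ and $\theta+(1-\theta)/(2\Lambda)$. The ratio of these bounds is $1+2\Lambda\theta/(1-\theta)=e^\alpha$. ∎

Let $\iota_k$ indicate that provider $k$ used the first branch of (5). Let $\mathcal G$ be the $\sigma$-field generated by $(z_k,\iota_k,h_k,\lambda_k)_{k\le N}$. The functions $\chi_k$ are $\mathcal G$-measurable.

**Lemma A.1 (Exact Gaussian decomposition).** *Let $(\Gamma_k,\Gamma_k')$ be i.i.d. standard Gaussian vectors in $V_K\times\mathbb R$, independent of $\mathcal G$. Put*

$$
\gamma_k=\langle\Gamma_k,v_k\rangle+\sqrt{1-\|v_k\|^2}\,\Gamma_k',\qquad
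\zeta_k=\sqrt{\pi/2}\;\frac{\iota_k(|\gamma_k|-\gamma_k)}{\theta}.
$$

*Then $(\widehat F_j)_{j=1,2}$ has the same law as $(\Xi_j+\Pi_K\overline F_j)_{j=1,2}$, where*

$$
\Xi_j=\frac{\sqrt{\pi\upsilon/2}}{\theta N_j\tau^d}\sum_{k\in I_j}\chi_k\Gamma_k,\qquad
\overline F_j=\frac1{N_j\tau^d}\sum_{k\in I_j}\zeta_kf_{z_k}.
$$

*The $\zeta_k$ are nonnegative, i.i.d., and independent of $D$. They satisfy $\mathbb E\zeta_k=1$ and $\mathbb E\zeta_k^p\le p!\,C^p\theta^{1-p}$ for integers $p\ge2$.*

*Proof.* Condition on $\mathcal G$. The providers remain independent, and $\bar G=(G_k,G_k')$ remains standard Gaussian. Write $\bar\Gamma=(\Gamma_k,\Gamma_k')$ and let $e=(v_k,\sqrt{1-\|v_k\|^2})$, a unit vector.

If $\iota_k=0$, then $b_k$ is an independent sign, so $b_k\bar G$ has the law of $\bar\Gamma$.

If $\iota_k=1$, then $b_k=\operatorname{sign}\langle\bar G,e\rangle$. The component of $\bar G$ orthogonal to $e$ is symmetric and independent of $\langle\bar G,e\rangle$. Hence $b_k\bar G$ has the law of

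$$
|\gamma_k|e+(\bar\Gamma-\gamma_ke)=\bar\Gamma+(|\gamma_k|-\gamma_k)e .
$$

In this case $\lambda_k=h_k(A_k)$, so $\chi_k=1$ on all cubes adjacent to $A_k$. Since $v_k$ vanishes outside these cubes, $\chi_kv_k=v_k$.

In both cases, $b_k\chi_kG_k$ has the conditional law of $\chi_k\Gamma_k+\iota_k(|\gamma_k|-\gamma_k)v_k$. Summing gives the decomposition. Given $\mathcal G$, the $\gamma_k$ are i.i.d. $N(0,1)$, so they are independent of $\mathcal G$. The claims about $\zeta_k$ follow from $\mathbb E|\gamma_k|=\sqrt{2/\pi}$, $\Pr(\iota_k=1)=\theta$, and the Gaussian moments. ∎

**Lemma A.2 (Noise level).** *We have $\theta^2\mu\gtrsim T$. If $\mu\ge1$, then for each $A$ there is an event in $\mathcal G$, of probability at least $1-Ce^{-\mu}$, on which the following holds. Given $\mathcal G$, the restrictions of $\Xi_1$ and $\Xi_2$ to $U$ are independent centered Gaussian vectors with covariance at most $(C/T)\,\mathrm{Id}$.*

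*Proof.* Since $e^{\alpha-\bar\alpha}\le\Lambda\le2e^\alpha$, we have $\theta^{-2}\le25e^\alpha/\kappa$. Considering $\alpha\le1$ and $\alpha>1$ separately gives $e^\alpha/\kappa\lesssim1+1/\kappa$. Therefore

$$
\frac1{\theta^2\mu}+\frac1{\theta^2\Lambda\mu\tau^s}\lesssim\frac1\mu+\frac1{\kappa\mu\tau^s}=\frac1T. \tag{12}
$$

Fix a cube $A'$. A random record has $A_k=A'$ with probability at most $p_+\tau^d$. Its public part lies in the public projection of $A'$ with probability at most $p_+\tau^{d-s}$. Given any $z_k$ with $A_k\ne A'$, the value $h_k(A')$ is uniform and independent of $\lambda_k$. A union bound over adjacent cubes shows that, for every cube $A''$,

$$
\Pr(\chi_k(A'')=1)\lesssim\rho:=\tau^d+\tau^{d-s}/\Lambda .
$$

These indicators are independent over $k$, and a fixed record contributes at most $1\le N\rho$. By Chernoff's bound, $\sum_k\chi_k(A'')\le CN\rho$ except with probability $e^{-N\rho}\le e^{-\mu}$. Intersect these events over the cubes $A''\subset U$.

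Given $\mathcal G$, the restrictions of $\Xi_1,\Xi_2$ to the individual cubes are independent isotropic Gaussian vectors. On the event above, each coordinate has variance at most $CN\rho/(\theta\mu)^2$, which is at most $C/T$ by (12). ∎

## B Local-Count Representation and Smoothness

By (1) and (3),

$$
\frac NL\Phi_k^\star=(2y_k-1)\int_{B(x_k)}g_{y_k}(F^{-k})\,w\,du. \tag{13}
$$

Its population counterpart is

$$
\Theta(x,y)=(2y-1)\int_{B(x)}g_y(F)\,w\,du .
$$

For $u\in\Omega$, the set $B(u)\cap\Omega$ contains a cube of side $d^{-1/2}$. Hence $\Sigma F(u)\ge a$, and in particular $F(u)\in\mathcal K$.

*Proof of Lemma 3.1.* Comparing sums with integrals gives $0\le H'(x)\le1/x$ and $|H''(x)|\le1/x^2$. Also $H(1)=1$. Thus $\psi(t)=(H(\mu t+1)-1)/L$ satisfies

$$
0\le\psi(t)\le\frac{\log(1+\mu t)}L\le1+\log(1+t),\qquad|\psi'(t)|\le t^{-1},\qquad|\psi''(t)|\le t^{-2}.
$$

Put $t=\Sigma f$. For $j\le2$, the $j$th derivatives of $f_{1-y}/t$ are $O(t^{-j})$ on the positive quadrant, and those of $(t+1/\mu)^{-1}$ are $O(t^{-j-1})$. By the product rule, the $j$th derivatives of $g_y$ are $O\big((1+\log(1+t))\,t^{-j-1}\big)$. This is bounded for $t\ge a/4$. ∎

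**Lemma B.1 (Smoothing by a ball).** *For every $A\in\mathcal A$ and $q\ge1$, we have $\|F-\Pi_qF\|_U\lesssim q^{-(d+1)/2}$.*

*Proof.* On $U$, the function $F_r$ agrees with $f=\tilde p*\mathbf 1_{B(0)}$, where $\tilde p$ is $p_r$ restricted to the points within distance $1$ of $U$. We have $\|\tilde p\|_2\lesssim1$. The Fourier transform of $\mathbf 1_{B(0)}$ is $O((1+|\xi|)^{-(d+1)/2})$ (Stein, 1993, Chapter VIII).

Split $f=f_{\rm lo}+f_{\rm hi}$ into the frequencies $|\xi|\le q$ and $|\xi|>q$. Plancherel's theorem gives

$$
\|f_{\rm hi}\|_2\lesssim q^{-(d+1)/2},\qquad\|\nabla^{d+1}f_{\rm lo}\|_2\lesssim q^{(d+1)/2}.
$$

On a cell $S$ of side $1/q$, the Bramble–Hilbert lemma (Brenner & Scott, 2008, Section 4.3) gives a polynomial of degree at most $d$ within $L^2(S)$ distance $Cq^{-(d+1)}\|\nabla^{d+1}f_{\rm lo}\|_{L^2(S)}$ of $f_{\rm lo}$. Sum the squares over the cells of $U$, take the square root, and add $\|f_{\rm hi}\|_2$. ∎

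**Lemma B.2 (One-step expansion).** *The maps $\Psi_y$ are bounded and Lipschitz on $\mathbb R^2\times\mathbb R^2$, with constants depending only on $a$. For $f\in\mathcal K$ and $\eta,\xi\in\mathbb R^2$,*

$$
\big|\Psi_y(f+\eta,f+\xi)-g_y(f)-\nabla g_y(\operatorname{proj}(f+\eta))\cdot\xi\big|\lesssim|\eta|^2+|\xi|^{d+1}.
$$

*Proof.* The first claim follows from Lemma 3.1, because both projections are $1$-Lipschitz and $\operatorname{clip}$ is bounded.

Let $f^\circ=\operatorname{proj}(f+\eta)$, so that $|f^\circ-f|\le|\eta|$. Without clipping, the left side would be

$$
|g_y(f^\circ)+\nabla g_y(f^\circ)\cdot(f-f^\circ)-g_y(f)|\lesssim|\eta|^2,
$$

by Taylor's theorem on the convex set $\mathcal K$. Clipping moves the vector $\xi+f-f^\circ$ by at most

$$
(|\xi|+|\eta|-1)_+\le(|\xi|-\tfrac12)_++(|\eta|-\tfrac12)_+\le2^d|\xi|^{d+1}+\tfrac12|\eta|^2 .\qquad∎
$$

To pass from $\Theta$ to the realized pool, put $F^D=\mu^{-1}\sum_kf_{z_k}$ and

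$$
Z_A=\mu\,\mathrm{Leb}\{u\in U\cap\Omega:\Sigma F^D(u)<a/4+1/\mu\},\qquad
\Delta_A=\|F^D-F\|_U+\frac1\mu+Z_A .
$$

**Lemma B.3 (Realized pool).** *Let $\mu\ge1$. Then $\mathbb EZ_A^2\lesssim e^{-c\mu}$, and every $k$ with $x_k\in A$ satisfies*

$$
\Big|\frac NL\Phi_k^\star-\Theta(z_k)\Big|\lesssim\Delta_A,\qquad\frac NL|\Phi_k^\star|\lesssim1+Z_A .
$$

*Proof.* We have $|F^{-k}-F^D|\le1/\mu$ and $\Sigma F^{-k}\ge\Sigma F^D-1/\mu$. At points of $U\cap\Omega$ outside the set defining $Z_A$, both $F^{-k}(u)$ and $F(u)$ lie in $\mathcal K$, where $g_y$ is bounded and Lipschitz. On that set, use $0\le g_{y_k}(F^{-k}(u))\le\mu/2$ and $g_y(F(u))\lesssim1$. Both inequalities now follow from (13) and Cauchy–Schwarz.

For $u\in\Omega$, the count $\mu\Sigma F^D(u)$ dominates a binomial variable with mean at least $a\mu/2$, even when one record is fixed. If $\mu\ge8/a$, then $a\mu/4+1\le3a\mu/8$. Chernoff's bound then shows that $u$ belongs to the set with probability at most $e^{-c\mu}$. For $\mu<8/a$, the bound $Ce^{-c\mu}$ is trivial. Since $\mathrm{Leb}(U)\le3^d$, Fubini's theorem gives $\mathbb EZ_A^2\lesssim\mu^2e^{-c\mu}$. Decreasing $c$ absorbs the factor $\mu^2$. ∎

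## C Detailed Statistical Guarantees and Proofs

We use four standard inequalities, each for $t\ge1$.

**(F1)** Let $\xi_k$ be independent centered vectors in a separable Hilbert space with $\sum_k\mathbb E\|\xi_k\|^p\le\frac12p!\,\sigma^2b^{p-2}$ for all integers $p\ge2$. Then $\|\sum_k\xi_k\|\lesssim\sigma\sqrt t+bt$ with probability at least $1-2e^{-t}$ (Pinelis, 1994, Theorem 3.3).

**(F2)** A $\sigma$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\sigma\sqrt{2t}$ with probability at most $e^{-t}$ (Boucheron et al., 2013, Theorem 5.6).

**(F3)** If a continuous centered Gaussian process on a unit cube satisfies $\mathbb EX_x^2\le\sigma^2$ and $\mathbb E(X_x-X_{x'})^2\le\sigma^2|x-x'|$, then $\mathbb E\sup_x|X_x|\lesssim\sigma$. This follows from Dudley's entropy bound (van der Vaart & Wellner, 1996, Corollary 2.2.8).

**(F4)** Let $\varphi$ be a fixed function with $|\varphi|\le b$ and $\int\varphi^2dQ\le\sigma^2$. With probability at least $1-e^{-t}$, uniformly over closed balls $S$,

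$$
\Big|\sum_{l\le M}\varphi(u_l,r_l)\mathbf 1_S(u_l)-M\int\varphi\mathbf 1_S\,dQ\Big|\lesssim\sigma\sqrt{Mt}+bt .
$$

This combines the maximal inequality for VC classes (van der Vaart & Wellner, 1996, Theorem 2.14.1) with Bousquet's inequality (Boucheron et al., 2013, Theorem 12.5).

### C.1 Proof of the upper bounds

**Lemma C.1.** *Let $\mu\ge1$ and $t\ge1$. With probability at least $1-6e^{-t}$,*

$$
\|F^D-F\|_U\lesssim\sqrt{\frac t\mu}+\frac t\mu,\qquad
\max_{j=1,2}\|\overline F_j-F\|_U\lesssim\sqrt{\frac tT}+\frac tT .
$$

*Proof.* We have $\|f_z\|_U\le\sqrt\upsilon$, and for a random record this norm is nonzero with probability $O(\tau^d)$. Allowing for one fixed record, the centered summands $\xi_k$ of $\overline F_j$ satisfy

$$
\sum_k\mathbb E\|\xi_k\|_U^p\le(C\mu+1)\,p!\,C^p\theta^{1-p}\mu^{-p}\le p!\,C^p(\theta\mu)^{1-p}.
$$

Apply (F1) with $\sigma^2\asymp b\asymp1/(\theta\mu)$, and use $\theta\mu\ge\theta^2\mu\gtrsim T$. The mean of $\overline F_j$ is $F$, and fixing one record changes it by $O(1/\mu)$ in norm. The bound for $F^D$ follows from the same calculation with all weights equal to $1$ and $\theta$ replaced by $1$. ∎

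Both upper bounds follow from one deviation inequality.

**Theorem C.2 (Local deviation bound).** *Suppose $\varepsilon\le1$. For every $A\in\mathcal A$ and $t\ge1$, with probability at least $1-Ce^{-t}$, Algorithm 1 satisfies*

$$
\frac NL\max_{k:\,x_k\in A}|\widetilde\Phi_k-\Phi_k^\star|\lesssim\varepsilon\sqrt t+\varepsilon^2t+Z_A. \tag{14}
$$

*Proof.* The assumption gives $\mu\ge T\ge1$. Define

$$
\widehat\Theta(x,y)=(2y-1)\int_{B(x)}\widehat g_y\,w\,du .
$$

We compare $(N/L)\widetilde\Phi_k$ with $\widehat\Theta(z_k)$, then with $\Theta(z_k)$, and finally with $(N/L)\Phi_k^\star$. The first two comparisons are uniform over $x\in A$ and $y\in\{0,1\}$. It is therefore harmless that $\widehat g_y$ depends on provider $k$'s own report.

**Step 1: Validation sampling.** Condition on the records, seeds and reports. Apply (F4) to $\varphi(u,r)=(2r-1)\widehat g_y(u)\mathbf 1_U(u)$, with $b\lesssim1$ and $\sigma^2\lesssim\tau^d$. Divide by $m$ and take a union bound over $y$. With probability at least $1-2e^{-t}$,

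$$
\max_{k:\,x_k\in A}\Big|\frac NL\widetilde\Phi_k-\widehat\Theta(z_k)\Big|\lesssim\sqrt{t/m}+t/m. \tag{15}
$$

**Step 2: Reduction to Gaussian noise.** In Steps 2–4 we show that, for each $y$, with probability at least $1-Ce^{-t}$,

$$
\sup_{x\in A}|\widehat\Theta(x,y)-\Theta(x,y)|\lesssim\sqrt{t/T}. \tag{16}
$$

The left side is always bounded by a constant, so we may assume $t\le T$. It is a function of $(\widehat F_1,\widehat F_2)$ alone, so by Lemma A.1 we may take $\widehat F_j=\Xi_j+\Pi_K\overline F_j$. Define

$$
g^\circ=\Psi_y(\Pi_JF+\Pi_J\Xi_1,\ F+\Xi_2).
$$

Since $V_J\subset V_K$ and $\Psi_y$ is Lipschitz,

$$
\|\widehat g_y-g^\circ\|_U\lesssim\|\overline F_1-F\|_U+\|\overline F_2-F\|_U+\|\Pi_KF-F\|_U .
$$

By Lemma B.1, the last term is at most $CJ^{-(d+1)}\le CT^{-1/2}$. By Lemma C.1, the other two are $O(\sqrt{t/T})$ with probability at least $1-6e^{-t}$. No independence between $\overline F_j$ and $\Xi_j$ is needed here. It remains to bound

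$$
Y=\sup_{x\in A}\Big|\int_{B(x)}\big(g^\circ-g_y(F)\big)\,w\,du\Big| .
$$

We condition on $\mathcal G$ and work on the event of Lemma A.2. Its complement has probability at most $Ce^{-\mu}\le Ce^{-t}$.

**Step 3: The conditional mean of $Y$.** Put $\eta=\Pi_JF-F+\Pi_J\Xi_1$. Since $w$ vanishes outside $\Omega$ and $F\in\mathcal K$ on $\Omega$, Lemma B.2 gives

$$
Y\lesssim\|\eta\|_U^2+\int_U|\Xi_2|^{d+1}du+\sup_{x\in A}|X_x|, \tag{17}
$$

where

$$
X_x=\int_{B(x)}w\,\nabla g_y(\operatorname{proj}(F+\eta))\cdot\Xi_2\,du .
$$

For the first term, the restriction of $V_J$ to $U$ has dimension $O(J^d)$. Lemma B.1 and $T^{1/(2d+2)}\le J\le2T^{1/(2d+2)}$ give

$$
\mathbb E\|\eta\|_U^2\lesssim J^{-(d+1)}+J^d/T\lesssim T^{-1/2}.
$$

For the second term, form an orthonormal basis of $V_K$ by rescaling a fixed polynomial basis to each cell. At any point, only $O(1)$ basis functions are nonzero, and each has size $O(K^{d/2})$. Hence $\mathbb E|\Xi_2(u)|^2\lesssim K^d/T\lesssim T^{-1/(d+1)}$. Since $\Xi_2(u)$ is centered Gaussian,

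$$
\mathbb E\int_U|\Xi_2|^{d+1}du\lesssim T^{-1/2}.
$$

For the third term, condition also on $\Xi_1$. Then $X_x$ is the inner product of $\Xi_2$ with a fixed bounded function multiplied by $\mathbf 1_{B(x)}$. The covariance bound gives

$$
\mathbb EX_x^2\lesssim\frac1T,\qquad
\mathbb E(X_x-X_{x'})^2\lesssim\frac{\mathrm{Leb}(B(x)\triangle B(x'))}T\lesssim\frac{|x-x'|}T .
$$

By (F3), $\mathbb E\sup_{x\in A}|X_x|\lesssim T^{-1/2}$. Thus (17) yields $\mathbb E[Y\mid\mathcal G]\lesssim T^{-1/2}$.

**Step 4: Concentration of $Y$.** By Lemma B.2 and Cauchy–Schwarz, $Y$ is a $C$-Lipschitz function of $(\Xi_1,\Xi_2)$ in the norm $\|\cdot\|_U$. It is therefore a $CT^{-1/2}$-Lipschitz function of a standard Gaussian vector. By (F2), $Y\lesssim\sqrt{t/T}$ with conditional probability at least $1-e^{-t}$. This proves (16).

**Step 5: The realized target.** By Lemmas B.3 and C.1, with probability at least $1-6e^{-t}$,

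$$
\max_{k:\,x_k\in A}\Big|\Theta(z_k)-\frac NL\Phi_k^\star\Big|\lesssim\sqrt{t/\mu}+t/\mu+Z_A .
$$

Add (15) and (16), and use $1/\mu\le1/T\le\varepsilon^2$ and $1/m\le\varepsilon^2$. ∎

*Proof of Theorem 4.1.* Fix $z_i$ and let $A$ contain $x_i$. If $\varepsilon\le1$, integrating the tail in (14) and using Lemma B.3 gives

$$
(N/L)^2\,\mathcal R_i\lesssim\varepsilon^2+\varepsilon^4+e^{-c\mu}\lesssim\varepsilon^2 .
$$

The zero estimate always has $(N/L)^2\mathcal R_i\lesssim1$. For $\mu\ge1$ this follows from Lemma B.3. For $\mu<1$ it follows from (13) and $0\le g_{y_i}(F^{-i})\le\mu/2$. ∎

*Proof of Theorem 4.2.* There are at most $(2/\tau)^d\le e^{d\ell}$ cubes. If $\mu\ge C\ell$ with $C$ large, then

$$
\mathbb E\max_AZ_A^2\lesssim e^{d\ell-c\mu}\lesssim1/\mu .
$$

Suppose $\ell\varepsilon^2\le1$. Apply (14) with $t+d\ell$ in place of $t$, take a union bound over cubes, and integrate the tail. This gives

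$$
(N/L)^2\,\mathcal R_{\max}\lesssim\ell\varepsilon^2+\ell^2\varepsilon^4+1/\mu\lesssim\ell\varepsilon^2 .
$$

For the zero estimate, Lemma B.3 gives $(N/L)^2\mathcal R_{\max}\lesssim1$. ∎

### C.2 Proof of the matching lower bounds

We first need an information bound of the type developed by Duchi et al. (2018), Joseph et al. (2019), and Duchi & Rogers (2019). We include a proof because we need the dependence on large $\alpha$.

**Lemma C.3.** *Fix an $\alpha$-private protocol and a value of $\mathsf S$. Let $\mathbb M$ and $\mathbb M'$ be the transcript laws when the records are independent with laws $(\nu_k)$ and $(\nu_k')$, both consistent with the given public coordinates. Then*

$$
\mathrm{KL}(\mathbb M'\,\|\,\mathbb M)\le2\kappa\sum_k\mathrm{TV}(\nu_k,\nu_k')^2 .
$$

*Proof.* Let $\mathbb M_k$ be the transcript law when record $k$ has law $\nu_k$ and each other record $j$ has law $\nu_j'$. Write $p,p',p^{(k)}$ for the densities of $\mathbb M,\mathbb M',\mathbb M_k$. By the product form in Definition 2.1, $p'/p=\prod_kp'/p^{(k)}$ holds $\mathbb M'$-almost surely. By privacy, each factor lies in $[e^{-\alpha},e^\alpha]$. Hence

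$$
\mathrm{KL}(\mathbb M'\|\mathbb M)=\sum_k\mathrm{KL}(\mathbb M'\|\mathbb M_k).
$$

Write $\nu_k'-\nu_k=\varrho(\nu^+-\nu^-)$, where $\varrho=\mathrm{TV}(\nu_k,\nu_k')$ and $\nu^\pm$ are probability measures. Let $p^\pm$ be the transcript densities when record $k$ has law $\nu^\pm$ and the others have their primed laws. Then $p'-p^{(k)}=\varrho(p^+-p^-)$. By privacy, almost everywhere,

$$
|p^+-p^-|\le(1-e^{-\alpha})\max\{p^+,p^-\}\le(e^\alpha-1)\,p^{(k)} .
$$

The first inequality also gives $\int|p^+-p^-|\le2(1-e^{-\alpha})$. Bounding KL by the chi-square divergence, we obtain

$$
\mathrm{KL}(\mathbb M'\|\mathbb M_k)\le\varrho^2\int\frac{(p^+-p^-)^2}{p^{(k)}}\le2\varrho^2(e^\alpha-1)(1-e^{-\alpha})=2\kappa\varrho^2 .\qquad∎
$$

*Proof of Theorem 4.3.* Like Wang, Yang & Ma (2026), we perturb the label distribution on a small ball. The target is random, so its own fluctuation could hide the perturbation. We avoid this by perturbing a pool in which all labels agree. There the logarithmic term in (1) vanishes, and the fluctuation is smaller by a factor $L$.

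We prove (a) and (b) together. The constants are chosen in this order: $C_0$ and $c_1$, then a small $c_*\le1/2$, then a large $C_1$.

**Step 1: Sites, witnesses and hypotheses.** We choose points $x^{(1)},\dots,x^{(R)}$, a label $y$, a number $\ell_*$, and a set of providers called witnesses.

- For (a), take $R=1$, $x^{(1)}=x_i$, $y=y_i$ and $\ell_*=1$. The only witness is $i$, and all probabilities are conditional on $z_i$.
- For (b), let the $x^{(j)}$ be the points of $\Omega\cap4\mathbb Z^d$, and take $y=1$ and $\ell_*=\ell$. The witnesses are the first $\lceil C_0\tau^{-d}\rceil$ providers.

In (b) we have $4R\ge\max\{4,1/\tau\}$. So in both cases $\log(4R)\ge\ell_*/2$. For large $C_1$, at most half of the providers are witnesses.

Define the sites $S_j=\{x\in\Omega:|x-x^{(j)}|\le1/2\}$ for $1\le j\le R$, and put $S_0=\emptyset$. Each site has volume between $(2\sqrt d)^{-d}$ and $1$. Distinct sites are at distance at least $3$.

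We use two families of hypotheses $(P_j,Q_j)_{0\le j\le R}$. All feature marginals are uniform, so the hypotheses lie in $\mathcal P\times\mathcal Q$.

- **Family I.** Put $\delta=c_*\min\{1,\sqrt{\ell_*/T}\}$. Under $P_j$ the label is $1-y$ with probability $\delta\mathbf 1_{S_j}(x)$. Under $Q_j$ the label is always $y$.
- **Family II.** Put $\delta=c_*\min\{1,\sqrt{\ell_*/m}\}$. Under $P_j$ the label is a fair coin. Under $Q_j$ the label is $y$ with probability $(1+\delta\mathbf 1_{S_j}(u))/2$.

It suffices to prove that each family forces risk at least $c\,\delta^2L^2/N^2$.

Say that a witness $k$ *sits at* $j\ge1$ if $x_k\in S_j$ and $y_k=y$. Choose $C_0$ so that, under hypothesis $j\ge1$, some witness sits at $j$ with probability at least $0.99$. This is automatic in (a). In (b), each witness sits at $j$ independently with probability at least $\frac12(2\sqrt d)^{-d}\tau^d$.

**Step 2: Separation of the realized values.** Work under hypothesis $j$, and let $k$ be a witness sitting at some site. Using (13), write $(N/L)\Phi_k^\star=\beta_k+\omega_k$. In Family I, take

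$$
\beta_k=\frac1{2L}\int_{B(x_k)\cap\Omega}\frac{du}{\Sigma F^D(u)},\qquad
\omega_k=\frac\mu L\int_{B(x_k)\cap\Omega}\frac{(H(n_k+1)-1)\,o_k}{n_k(n_k+1)}\,du .
$$

In Family II, take $\beta_k=0$ and $\omega_k=\delta\int_{B(x_k)\cap S_j}g_y(F^{-k})\,du$.

If $k$ sits at a site other than $j$, then $\omega_k=0$. In Family I, this is because no record with label $1-y$ lies within distance $2$ of $x_k$. In Family II, it is because $B(x_k)\cap S_j=\emptyset$.

Now let $j\ge1$, and put $\delta'=\delta$ in Family I and $\delta'=1/2$ in Family II. Since $T\le\mu$, we have $\delta'\mu\ge c_*\sqrt\mu$. For large $C_1$, Chebyshev's inequality shows that the following hold together with probability at least $0.99$:

- the site $S_j$ contains at least $c\mu$ non-witness records;
- at least $c\delta'\mu$ of them have label $1-y$;
- at most $C\mu$ records lie within distance $3/2$ of $x^{(j)}$.

Here $c$ and $C$ depend only on $d$. If $k$ sits at $j$, then $S_j\subset B(x_k)$, and $S_j\subset B(u)$ for every $u\in S_j$. On the event above, every such $u$ satisfies $c\mu\le n_k(u)\le C\mu$, $o_k(u)\ge c\delta'\mu$, and $H(n_k(u)+1)-1\ge L/2$. Restricting the integrals to $S_j$ gives, in both families,

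$$
\omega_k\ge c_1\delta\quad\text{for every witness sitting at }j, \tag{18}
$$

with $c_1>0$ depending only on $d$.

It remains to control $\beta_k$. In Family II put $\beta(x)=0$. In Family I put

$$
\beta(x)=\frac1{2L}\int_{B(x)\cap\Omega}\frac{du}{\mathrm{Leb}(B(u)\cap\Omega)},
$$

which does not depend on $j$. The denominator equals $\Sigma F(u)$, and $1/\Sigma F^D\le\mu$ on $B(x_k)$. Splitting the integral as in Lemma B.3 gives $|\beta_k-\beta(x_k)|\lesssim\Delta_{A_k}/L$.

Apply Lemmas B.3 and C.1 to one cube in (a), and to all cubes with a union bound in (b). With probability at least $0.99$, every witness has $\Delta_{A_k}\lesssim\sqrt{\ell_*/\mu}$. In Family I we have $\delta\ge c_*\sqrt{\ell_*/\mu}$, and also $L\ge\log C_1$. For large $C_1$, it follows that on this event

$$
|\beta_k-\beta(x_k)|\le c_1\delta/4\quad\text{for every witness sitting at a site.} \tag{19}
$$

**Step 3: Reduction to testing.** Suppose that, under every hypothesis of a family, with probability at least $4/5$ all witnesses satisfy

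$$
(N/L)\,|\widetilde\Phi_k-\Phi_k^\star|<c_1\delta/4. \tag{20}
$$

Flag a site if some witness $k$ sitting there has $(N/L)\widetilde\Phi_k-\beta(x_k)>c_1\delta/2$. Let $E_0$ be the event that no site is flagged, and let $E_j$ be the event that only site $j$ is flagged. These events are disjoint. They are determined by $\mathsf W$, $\mathsf S$, the witness records, and the estimators' randomness. By Steps 1 and 2, $E_j$ has probability at least $0.77$ under hypothesis $j$.

Let $\mathbb P_j$ be the joint law of these observations under hypothesis $j$, with one modification. In Family I of part (b), draw the witness records from $P_0$ instead of $P_j$. This changes any probability by at most

$$
\lceil C_0\tau^{-d}\rceil\,\tau^d\delta\le(C_0+1)c_*\le0.01
$$

for small $c_*$. In every case, the witness records now have the same law for all $j$, and $\mathbb P_j(E_j)\ge3/4$.

Since $\mathbb P_0(E_0)\ge3/4$, some $j\ge1$ has $\mathbb P_0(E_j)\le1/(4R)$. Data processing applied to the indicator of $E_j$, as in Birgé (2005), gives

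$$
\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\ge\tfrac34\log(4R)-\log2\ge\tfrac14\log(4R)\ge\ell_*/8. \tag{21}
$$

**Step 4: Information bounds.** In Family II only the validation law depends on $j$. Data processing and the chi-square bound give

$$
\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le M\,\mathrm{KL}(Q_j\|Q_0)\le M\tau^d\delta^2\le c_*^2\ell_* .
$$

In Family I, the joint law of $\mathsf S$ and the witness records does not depend on $j$. Condition on them and apply Lemma C.3, in which the witnesses contribute zero.

The site $S_j$ lies in a unit cube. For a non-witness, the conditional total variation distance is therefore at most $\delta\tau^s$. It is zero unless $x_k^{\rm pub}$ lies in the public projection of that cube, which has probability at most $\tau^{d-s}$. Hence

$$
\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le2N\kappa\tau^{d+s}\delta^2=2(1+\kappa\tau^s)\,T\delta^2\le2(1+e^{\bar\alpha})\,c_*^2\ell_* .
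$$

The last step uses $\kappa\tau^s\le e^\alpha\tau^s\le e^{\bar\alpha}$.

For small $c_*$, both bounds contradict (21). So in each family there is a hypothesis under which (20) fails for some witness with probability greater than $1/5$. The corresponding risk is at least $(c_1\delta/4)^2L^2/(5N^2)$. Taking the larger of the bounds from the two families proves (a) and (b). ∎

## D Extended Related Work

### D.1 Private data valuation

Wang et al. (2023) introduce TKNN-Shapley and privatize it with a trusted curator. Fu et al. (2026) review the obstacles to private valuation more broadly. The closest work is Wang, Yang & Ma (2026), from which we take the provider-side formulation, the realized-pool target, the public-feature setting, and Assumption 4.1. Our upper bound is consistent with their lower bound because we use different reports.

### D.2 Locally private reporting

The sign in (5) is a Gaussian form of the hemisphere randomizer of Duchi et al. (2018). Asi et al. (2022) study Gaussian variants of that randomizer. Bassily & Smith (2015) reduce private reports to one bit using public randomness, and Liu et al. (2026) use a public direction and one bit to release weighted Fourier coefficients. The hashed cube in (5) is the local hashing of Wang et al. (2017).

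Privatizing the ball indicator rather than the point follows the principle of factorization mechanisms for linear queries (Edmonds et al., 2020). Here the target is nonlinear, and its linearization depends on the unknown distributions and on the provider.

### D.3 Estimation of nonlinear functionals

Correcting a pilot estimate by a Taylor expansion is classical (Birgé & Massart, 1995). Duchi & Ruan (2018) give locally private one-step procedures in which later reports depend on the pilot. Butucea et al. (2023) show that interaction changes the rate for the quadratic functional of a rough density. Randrianarisoa et al. (2025) obtain plug-in rates for functionals of smooth univariate densities from a single release. In our problem the pilot enters only in post-processing, and the required smoothness comes from the ball in the valuation rule rather than from the density.
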